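\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Iav}{I_{\rm av}}
\newcommand{\rd}{{\rm d}}
\newcommand{\bI}{{\bf I}}
\newcommand{\cO}{{\cal O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{result}{Result}

\title{A short derivation of the mutual information of Gabor-filtered
speckle in the Gaussian approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}\newline
{\it
The length of a key extracted from laser speckle is limited by the mutual
information between two measurements of the pattern. \v{S}kori\'{c} computed
this quantity for Gabor coefficients subject to phase perturbations and
detector noise. He treated the coefficients as Gaussian, fitted a Gaussian
curve to the intensity correlation, and neglected edge effects and aliasing.

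We derive his formulas under the same approximations, without computing any
covariance matrix of Gabor coefficients. The information depends only on the
linear span of the filters, and under these approximations the span has a
basis of plane waves. The argument also gives an error estimate for his
closed form, and the optimum over all families of a given number of filters.
Without the Gaussian approximation his determinant formula remains an upper
bound for unperturbed patterns. We show by example that for perturbed
patterns it need not be one.
}

\vskip2mm
\noindent{\bf Keywords:} speckle, optical PUF, Gabor transform, mutual
information, key extraction

\section{Introduction}

\subsection{Speckle as a source of keys}

A scattering object illuminated by a laser produces a pattern that is hard to
predict and can be measured repeatedly. Pappu et al.\ \cite{Pappu} based an
authentication token on this fact, and used Gabor filters to turn the pattern
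into bits. Two measurements of one token never agree exactly, and their
mutual information limits the length of a key that can be recovered from
both.

The covariances of the Gabor coefficients were computed in \cite{STO}, and
the mutual information was estimated from data in \cite{CTW}.
\v{S}kori\'{c} \cite{Sk} then obtained analytical expressions for it. We know
of no other derivation of these expressions. Recent work on key agreement
from Gabor-filtered speckle \cite{Nik} obtains its error rates by simulation.
Related quantities were studied by Skipetrov \cite{Skip}, who expressed the
entropy of a diffuse field through its power spectrum, and by Fayard et al.\
\cite{Fay}, who considered the information shared by reflected and
transmitted speckle.

\subsection{The formulas to be proved}
\label{secgoal}

The Gabor filter with width $w>0$ and wave vector $k\neq0$ is
\begin{equation}
 \Gamma(x)=\frac{1}{2\pi w^2}\,e^{-|x|^2/2w^2}\sin k\cdot x,
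 \qquad x\in\mathbb R^2 .
\end{equation}
Integrating the intensity against the translates of $\Gamma$ over a square
grid with spacing $\ell$ gives a vector $G$. After a phase perturbation of
strength $q$ one measures $\hat G+\delta G$, where $\delta G$ is detector
noise. We write $J=\bI(G;\hat G+\delta G)$, in nats, and $Q=(\sin q/q)^2$.

The paper \cite{Sk} has no numbered theorems. Its central result (Sections
3.3 and 4.4.1) has two parts. First, if the coefficients are treated as
jointly Gaussian, then
\begin{equation}
 J=\tfrac12\ln\det\left(1+\Sigma_N^{-1}\Sigma_G\right)
  -\tfrac12\ln\det\left(1+(1-Q^2)\Sigma_N^{-1}\Sigma_G\right),
 \label{det}
\end{equation}
where $\Sigma_G$ and $\Sigma_N$ are the covariance matrices of $G$ and
$\delta G$. Second, under the further approximations listed in
Section~\ref{secapprox}, $J\approx\Phi(\pi/\ell)$ whatever the values of $w$
and $k$. Here
\begin{equation}
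 \Phi(P)=\frac{L^2}{\pi}\int_{(\pi/L)^2}^{P^2}F(c_1e^{-c_2u})\,\rd u,
 \qquad
 F(s)=\frac12\ln\frac{1+s}{1+(1-Q^2)s},
 \label{Phi}
\end{equation}
$L$ sets the size of the grid, $c_1$ is a signal to noise ratio, and $c_2$ is
proportional to the area of a speckle. The function $F$ is nonnegative and
nondecreasing on $s\ge0$. In \cite{Sk} the integral is written in terms of
dilogarithms.

The derivation in \cite{Sk} takes $\Sigma_G$ from \cite{STO}, computes
$\Sigma_N$, and Fourier transforms both. The filter parameters then cancel in
the quotient. We remove the filter at the start, so that none of these four
computations is needed. All that we use about $\Gamma$ is the zero set of its
Fourier transform.

\subsection{Contributions and outline}

Section~\ref{secmodel} specifies the model and the approximations, all of
which come from \cite{Sk}. No result of that paper is used.
\begin{itemize}
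\item In Section~\ref{secspan} we prove (\ref{det}) for arbitrary linearly
independent filters, in the Gaussian approximation. Its first term is an
upper bound on $J$ without any approximation.
\item In Section~\ref{secwaves} we derive $J\approx\Phi(\pi/\ell)$, with an
error estimate, under the approximations of \cite{Sk}. This completes the
proof.
\item In Section~\ref{secbest} we find the best family of $n$ filters in the
Gaussian model without edges. Here aliasing need not be neglected.
\item The appendices are not needed for the proof. Appendix~\ref{appmoments}
gives a short derivation of the fourth moment of a Gabor coefficient for very
wide and very narrow filters, and corrects two expressions in \cite{Sk}.
Appendix~\ref{appcounter} concerns the reading of (\ref{det}) in \cite{Sk} as
an absolute upper bound. For $q>0$, and with the true distribution of the
coefficients, we show that $J$ can exceed (\ref{det}).
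\end{itemize}

The tools are classical, and the simplification lies in the order in which
they are applied. The reduction of Gaussian mutual information to independent
pairs goes back to Gelfand and Yaglom \cite{GY}; see \cite{LCV} for such
reductions in key generation. The optimality of principal components in white
noise is well known \cite{Lin,Gir}, as is the proof of such statements by
eigenvalue interlacing (see e.g.\ \cite{TGG}).

\section{The random phase model}
\label{secmodel}

\subsection{Definitions}

The source \cite{Good,Sk} consists of the $N\ge2$ points
$a\in\lambda\mathbb Z^2$ with $|a|<R$, where $\lambda$ is the wavelength.
Their amplitudes $\alpha_a$ are independent and uniform on the unit circle.
At distance $z$ the intensity is
$I(x)=(\lambda/z)^2|\sum_a\alpha_ae^{-i\pi|x-a|^2/\lambda z}|^2$. Put
\[
 \Iav=\frac{N\lambda^2}{z^2},\qquad M=\frac{\lambda z}{2\pi R},\qquad
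 u_a=\frac{a}{MR},\qquad \beta_a=\alpha_ae^{-i\pi|a|^2/\lambda z}.
\]
The $\beta_a$ are again independent and uniform, and
\begin{equation}
 I(x)-\Iav=\frac{\Iav}{N}\sum_{a\neq b}\beta_a^*\beta_b\,
 e^{-i(u_a-u_b)\cdot x}.
 \label{intensity}
\end{equation}
A shift of $x$ only rotates each $\beta_a$, so $I$ is stationary. We denote
its covariance function by $K$.

A perturbation multiplies each $\alpha_a$ by $e^{i\varepsilon_a}$, where the
$\varepsilon_a$ are independent of each other and of $\alpha$, and uniform on
$[-q,q]$, with $0\le q\le\pi$. (For $q=0$ we set $Q=1$.) The perturbed
intensity $\hat I$ has the same distribution as $I$. Each term of
(\ref{intensity}) acquires a factor $e^{i(\varepsilon_b-\varepsilon_a)}$ with
mean $Q$. Hence, as observed in \cite{Sk}, the cross-covariance of $I$ and
$\hat I$ is $QK$.

A {\em filter} is a real function $g$ that is integrable and square
integrable. Its coefficient is $G[g]=\int g\,(I-\Iav)$, and likewise
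$\hat G[g]$. Subtracting $\Iav$ does not affect Gabor coefficients, since
$\int\Gamma=0$. The detector noise is white, Gaussian and independent of the
phases, with strength $\nu>0$ (written $N_I^2t$ in \cite{Sk}). Define
\[
 S(g,g')=\frac1\nu\iint g(x)K(x-x')g'(x')\,\rd^2x\,\rd^2x'.
\]
With $\av{\cdot}$ denoting expectation, the second order statistics are
\begin{equation}
\begin{gathered}
 \av{G[g]G[g']}=\langle\hat G[g]\hat G[g']\rangle=\nu S(g,g'),\\
 \langle G[g]\hat G[g']\rangle=Q\nu S(g,g'),\qquad
 \av{\delta G[g]\,\delta G[g']}=\nu\int gg'.
\end{gathered}
\label{cov}
\end{equation}

\subsection{Approximations}
\label{secapprox}

\begin{itemize}
\item[(A1)] {\em Gaussian statistics.} The pair $(G,\hat G)$ is replaced by a
centred Gaussian pair with the covariances (\ref{cov}).

\item[(A2)] {\em Gaussian fit and no edges.} One takes
$K(x)=\Iav^2e^{-|x|^2/2M^2\Sigma^2}$, with a fitted constant
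$\Sigma\approx1.29$, and restricts the momenta to
$p\in(\pi/L)\mathbb Z^2$. That is, the plane is wrapped onto a torus of side
$2L$, and $K$ and the filters are periodised. The grid covers the torus, with
$2L/\ell\ge2$ an integer.

\item[(A3)] {\em No aliasing.} The Fourier components of $\Gamma$ outside
$B=\{p\in(\pi/L)\mathbb Z^2:\ |p_x|,|p_y|<\pi/\ell\}$ are discarded. By
Poisson's summation formula, this is the effect of replacing sums over the
grid by integrals, as is done in \cite{Sk}.
\end{itemize}
We write $\tilde f(p)=\int f(x)e^{-ip\cdot x}\rd^2x$. Under (A2) the signal
to noise ratio at momentum $p$ is
\begin{equation}
 s(p):=\tilde K(p)/\nu=c_1e^{-c_2|p|^2},\qquad
 c_1=2\pi\Sigma^2M^2\Iav^2/\nu,\qquad c_2=\tfrac12M^2\Sigma^2 .
\end{equation}

\section{Mutual information}

\subsection{Only the span of the filters matters}
\label{secspan}

Take any finite family of filters, and let $V$ be its span. Both $G[g]$ and
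$\hat G[g]+\delta G[g]$ are linear in $g$. The coefficients of two families
with the same span therefore determine each other, and $J$ depends only on
$V$.

We may thus use an orthonormal basis $e_1,\dots,e_d$ of $V$ in which $S$ is
diagonal, say $\Lambda={\rm diag}(\mu_1,\dots,\mu_d)$ with
$\mu_1\ge\dots\ge\mu_d\ge0$. Put $X_j=G[e_j]/\sqrt\nu$ and
$Y_j=(\hat G[e_j]+\delta G[e_j])/\sqrt\nu$, and let $U=Y-QX$. By (\ref{cov}),
\[
 \Cov Y=1+\Lambda,\qquad \Cov(U,X)=0,\qquad \Cov U=1+(1-Q^2)\Lambda .
\]
In terms of differential entropies, $J=h(Y)-h(Y|X)=h(Y)-h(U|X)$. A vector
with covariance $C$ has entropy at most $\frac12\ln\det(2\pi eC)$, with
equality if it is Gaussian \cite{CT}. Under (A1), $U$ is independent of $X$,
and so
\begin{equation}
 J=h(Y)-h(U)=\sum_{j=1}^dF(\mu_j).
 \label{modes}
\end{equation}
Without (A1), conditioning further on $\hat G$ shows that $h(U|X)$ is at
least the entropy $\frac d2\ln2\pi e$ of the normalised noise. Hence
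$J\le\frac12\sum_j\ln(1+\mu_j)$. Finally, $\Sigma_N^{-1}\Sigma_G$ equals
$\Lambda$ in the basis $e_j$, and a change of basis acts on it by a
similarity. We have proved the following.

\begin{result}
Under (A1), formula (\ref{det}) holds for every finite, linearly independent
family of filters. In the random phase model without approximations, $J$ is
at most the first term of (\ref{det}). In particular (\ref{det}) is an upper
bound when $q=0$.
\end{result}

The same decomposition gives the bit error probability of \cite{Sk}, for
$q>0$ and without detector noise. For one coefficient with variance
$\sigma^2$, (A1) makes $\hat G-QG$ independent of $G$, with variance
$(1-Q^2)\sigma^2$. Thus ${\rm Prob}[\hat G<0\,|\,G>T]$ is the mean of
$\frac12{\rm Erfc}\big(QG/\sqrt{2(1-Q^2)\sigma^2}\,\big)$ given $G>T$.

\subsection{The span of the Gabor filters}
\label{secwaves}

We now assume (A1)--(A3). The waves
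$\psi_p(x)=(\cos p\cdot x+\sin p\cdot x)/2L$ form a real orthonormal basis on
the torus. Convolution with the even function $K$ multiplies $\psi_p$ by
$\tilde K(p)$. Hence $S$ is diagonal in this basis, with entries $s(p)$.

By (A3), $\Gamma(x)=(2L)^{-2}\sum_{p\in B}\tilde\Gamma(p)e^{ip\cdot x}$.
Every translate of $\Gamma$ is therefore a combination of the waves with
$p\in B$ and $\tilde\Gamma(p)\ne0$. Conversely, each such wave is a
combination of translates. Indeed, the exponentials with $p\in B$ are
orthogonal on the grid, so summing over the grid points $x_0$ gives
\[
 \sum_{x_0}e^{ip\cdot x_0}\,\Gamma(x-x_0)
 =\ell^{-2}\,\tilde\Gamma(p)\,e^{ip\cdot x}.
\]
The transform
\begin{equation}
 \tilde\Gamma(p)=\frac1{2i}\left(e^{-w^2|p-k|^2/2}-e^{-w^2|p+k|^2/2}\right)
 \label{FT}
\end{equation}
vanishes exactly when $k\cdot p=0$. So $V$ is spanned by the $\psi_p$ with
$p\in B$ and $k\cdot p\neq0$, and (\ref{modes}) reads
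\begin{equation}
 J=\sum_{p\in B,\ k\cdot p\neq0}F(s(p)).
 \label{sum}
\end{equation}

It remains to compare this sum with an integral. All $\cO$-constants in this
section and the next are absolute. A disc of radius $r$ contains
$L^2r^2/\pi+\cO(1+Lr)$ momenta, as one sees by placing a square of side
$\pi/L$ around each of them. The sets
$\{p\in\mathbb R^2:|p|<P,\ F(s(p))>t\}$ are discs of radius at most $P$.
Integrating the count over $0\le t\le F(c_1)$ gives
\begin{equation}
 \sum_{|p|<P}F(s(p))=\Phi(P)+\cO\big((1+LP)F(c_1)\big),
 \label{disc}
\end{equation}
since moving the lower limit in (\ref{Phi}) to zero costs at most
$\pi F(c_1)$.

Take $P=\pi/\ell$. The sum (\ref{sum}) omits $\cO(L/\ell)$ momenta on a line,
each contributing at most $F(c_1)$. It also includes $\cO(L^2/\ell^2)$
momenta in the corners of $B$, where $s(p)\le y:=c_1e^{-c_2\pi^2/\ell^2}$.
This proves the second formula.

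\begin{result}
Under (A1)--(A3), for every $w>0$ and $k\ne0$, the mutual information of the
Gabor coefficients is given by (\ref{sum}), and
\begin{equation}
 J=\Phi(\pi/\ell)+\cO\!\left(\frac L\ell F(c_1)\right)
 +\cO\!\left(\frac{L^2}{\ell^2}F(y)\right).
 \label{main}
\end{equation}
\end{result}

Since $\frac{\rd}{\rd s}\Li_2(-s)=-s^{-1}\ln(1+s)$, the main term is
\begin{equation}
 \Phi(\pi/\ell)=\frac{L^2}{2\pi c_2}
 \Big[\Li_2\big(-s(p)\big)-\Li_2\big(-(1-Q^2)s(p)\big)
 \Big]_{|p|=\pi/L}^{\pi/\ell}.
\end{equation}
The identity $\Li_2(-s)=-\Li_2(-1/s)-\frac12\ln^2s-\pi^2/6$ turns this into
the dilogarithm formulas of \cite{Sk}: that of Section 3.3 for $Q=1$, and
that of Section 4.4.1 for $Q<1$.

The last term in (\ref{main}) comes from replacing a square by its inscribed
disc, a step that \cite{Sk} takes when passing to polar coordinates. As
$F(y)\le y/2$, it vanishes rapidly when the grid is refined. On a fixed grid
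at very low noise the corners are not negligible, and (\ref{sum}) should be
used.

Note also that two perpendicular wave vectors together span the $\psi_p$ with
$p\in B\setminus\{0\}$. Under (A1)--(A3), formula (\ref{main}) therefore
holds for the two directions combined, and their contributions should not be
added.

\subsection{An upper bound for all filters}
\label{secbest}

In \cite{Sk} the disappearance of $w$ and $k$ is attributed to the result
being a generic upper bound. We can make this precise without (A3). Let
$s_1\ge s_2\ge\cdots$ be the values $s(p)$, listed with multiplicity, and
take any $n$ filters. For $j\le d$, the span of $e_1,\dots,e_j$ contains a
unit vector $g$ orthogonal to the $j-1$ waves belonging to
$s_1,\dots,s_{j-1}$. Hence
\[
 \mu_j\le S(g,g)\le s_j .
\]
By (\ref{modes}), $J\le\sum_{j\le n}F(s_j)$, with equality for the first $n$
waves. Up to $\cO(\sqrt n)$ exceptions, their momenta are those in the disc
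of radius $\sqrt{\pi n}/L$. Thus (\ref{disc}) gives the following.

\begin{result}
Under (A1) and (A2), the maximum of $J$ over all families of $n\ge1$ filters
is
\[
 \sum_{j=1}^nF(s_j)=\Phi\big(\sqrt{\pi n}/L\big)
 +\cO\big(\sqrt n\,F(c_1)\big).
\]
\end{result}

So, up to this error, $\Phi(\pi/\ell)$ is the most that
$\lfloor\pi L^2/\ell^2\rfloor$ linear filters of any shape can deliver.

\section{Summary}

A filter acts on the speckle and on the detector noise in the same way, so
the mutual information depends only on the span of the filters. We have drawn
three conclusions from this.
\begin{itemize}
\item In the Gaussian approximation, one choice of basis gives the
determinant formula of \cite{Sk}. Its first term bounds the information
without any approximation.
\item Under the remaining approximations of \cite{Sk}, the span of the Gabor
filters has a basis of plane waves. Counting these gives the dilogarithm
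formulas with an error estimate.
\item In the Gaussian model without edges, no family of filters does better
than the same number of lowest frequency waves.
\end{itemize}

\appendix

\section{Fourth moment of a Gabor coefficient}
\label{appmoments}

In \cite{Sk}, approximation (A1) is motivated by the moments of a single
coefficient. We use the permutation expansion of that paper, but write the
cycles as traces, in the manner of Kac and Siegert \cite{KS}, and evaluate
the wide filter limit in the detection plane. None of (A1)--(A3) is assumed.

By (\ref{intensity}), $G=G[\Gamma]=\sum_{a,b}\beta_a^*H_{ab}\beta_b$ with
$H_{ab}=\Iav N^{-1}\tilde\Gamma(u_a-u_b)$. By (\ref{FT}), $H$ is Hermitian
and antisymmetric. Replacing $\beta$ by $\beta^*$ preserves its distribution
and changes the sign of $G$, so all odd moments vanish.

The mean of $\prod_i\beta^*_{a_i}\beta_{b_i}$ is 1 if the $b_i$ are a
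rearrangement of the $a_i$, and 0 otherwise. Hence $\av{G^2}=\tr H^2$. In
$\av{G^4}$, summing over all 24 permutations overcounts only terms with a
repeated $a_i$. There are $\cO(N^3)$ of these, each of size
$\cO(\Iav^4/N^4)$. As $H_{aa}=0$, only the three double transpositions and
the six 4-cycles contribute, and
\[
 \av{G^4}=3(\tr H^2)^2+6\tr H^4+\cO(\Iav^4/N).
\]
Let $N\to\infty$ with $M$, $w$ and $k$ fixed. The $u_a$ fill the disc $D$ of
radius $1/M$, so $\Iav^{-m}\tr H^m$ is a Riemann sum with limit
\[
 \tau_m=|D|^{-m}\int_{D^m}\tilde\Gamma(u_1-u_2)\tilde\Gamma(u_2-u_3)\cdots
 \tilde\Gamma(u_m-u_1)\,\rd^2u_1\cdots\rd^2u_m .
\]
The relative deviation $\av{G^4}/(3\av{G^2}^2)-1$ from the Gaussian value
tends to $\rho=2\tau_4/\tau_2^2$. By scaling, $\rho$ depends only on $M/w$
and $w|k|$. We keep the filter fixed and vary $M$.

\subsubsection*{Case $M/w\to0$}
Take $u_1$ and the $m-1$ differences $u_i-u_{i+1}$ as variables. For fixed
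differences, the fraction of $u_1\in D$ for which all the points lie in $D$
tends to 1. Since $\tilde\Gamma$ is bounded and integrable, dominated
convergence and the convolution theorem give
\[
 |D|^{m-1}\tau_m\ \to\ \tilde\Gamma^{*m}(0)=(2\pi)^{2(m-1)}\int\Gamma^m .
\]
Put $\eta=e^{-w^2|k|^2/2}$. From $2\sin^2\theta=1-\cos2\theta$ and
$8\sin^4\theta=3-4\cos2\theta+\cos4\theta$ we get
$\int\Gamma^2=(1-\eta^2)/(8\pi w^2)$ and
$\int\Gamma^4=(3-4\eta+\eta^4)/(256\pi^3w^6)$. As $|D|=\pi/M^2$,
\[
 6\tau_4\sim\frac32\,\frac{M^6}{w^6}\,(3-4\eta+\eta^4),\qquad
 \rho\sim\frac{2M^2}{w^2}\left(1+\frac{2}{(1+\eta)^2}\right).
\]
This confirms the order $M^2/w^2$ found in \cite{Sk}. The factor
$1-2\eta+\eta^4$ in Appendix A of that paper should read $3-4\eta+\eta^4$.

\subsubsection*{Case $M/w\to\infty$}
By (\ref{FT}), $\tilde\Gamma(p)=-i\eta w^2\,k\cdot p+\cO(|p|^3)$. Thus
$M\tilde\Gamma((u-v)/M)$ converges, uniformly for $u,v$ in the unit disc, to
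the kernel $-i\eta w^2k\cdot(u-v)$. This kernel is Hermitian, of rank two and
of trace zero. Its nonzero eigenvalues are therefore of the form $\pm\kappa$,
and
\[
 \rho\to 2\cdot2\kappa^4/(2\kappa^2)^2=1 .
\]
This replaces the value $1/64$ in Appendix B of \cite{Sk}. It agrees with the
Laplace distribution of the derivative of speckle intensity \cite{Eb}. The
coefficients of very narrow filters are thus not close to Gaussian.

\section{The Gaussian value need not be an upper bound for $q>0$}
\label{appcounter}

We work in the random phase model without approximations, and fix any source
and any Gabor filter. Let $a$ and $b$ be the unique maximiser and minimiser,
among the source points, of a generic linear function close to
$x\mapsto k\cdot x$. No other ordered pair has difference $a-b$, and
$k\cdot(a-b)>0$.

By (\ref{intensity}), the Gabor coefficient at $x_0$ is a trigonometric
polynomial in $x_0$ with frequencies of modulus less than $2/M$. One of its
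amplitudes is a fixed nonzero multiple of $\beta_a^*\beta_b$. If
$\ell\le\pi M/2$, the frequencies define distinct characters of
$\ell\mathbb Z^2$, which are linearly independent on a large enough finite
grid. Fix such a grid, with $n$ points. Then $G$ determines
$\beta_a^*\beta_b$, which is uniform on the circle, and $\hat G$ determines
$\beta_a^*\beta_be^{i(\varepsilon_b-\varepsilon_a)}$. By data processing,
\[
 \bI(G;\hat G)\ge\int_{-1/2}^{1/2}f\ln f ,
\]
where $f$ is the density of $(\varepsilon_b-\varepsilon_a)/2\pi$ modulo 1.

Put $q=\pi(1-\xi)$ with $0<\xi<\frac12$. Then $\varepsilon_a/2\pi$ is uniform
outside an arc of length $\xi$, and
\[
 f(t)=1+\frac{\max(\xi-|t|,0)-\xi^2}{(1-\xi)^2},\qquad |t|\le\tfrac12 .
\]
As $\xi\to0$, $f\to1$ uniformly, so
$\int f\ln f\sim\frac12\int(f-1)^2\sim\xi^3/3$. On the other hand
$Q=\cO(\xi^2)$. For every $\nu$, the right-hand side of (\ref{det}) is at
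most $-\frac n2\ln(1-Q^2)=\cO(n\xi^4)$. We can therefore fix $\xi$ so small
that $\bI(G;\hat G)>-\frac n2\ln(1-Q^2)$.

Relative entropy is jointly lower semicontinuous under weak convergence
\cite{DE}. Hence $\liminf_{\nu\to0}J\ge\bI(G;\hat G)$, and $J$ exceeds the
right-hand side of (\ref{det}) for all sufficiently small $\nu>0$.

The example uses a strong perturbation, a large grid and very little noise.
It shows that (A1) cannot be dropped from a general upper bound of the form
(\ref{det}). It leaves open how accurate (\ref{det}) is for practical
parameters.

\end{document}
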